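# On the Maximum Principle of ReLU Networks with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang (2024) observed that a two-layer ReLU network whose hyperplanes form a known grid is determined by its values on a few regions at the edge of the domain, and compared this with Cauchy's integral formula. This paper proves a boundary principle for arbitrary networks, with unknown hyperplanes, unrestricted weights, and data on the boundary surface alone. If $\Omega\subset\mathbb R^n$, $n\ge4$, is a bounded smooth convex domain of positive curvature, then every network $g$ with $m$ hidden units satisfies $\max_{\bar\Omega}|g|\le Cm^2\log m\,\max_{\partial\Omega}|g|$. The exponent 2 is optimal, and for balls $C$ does not depend on $n$. For $n=3$ the inequality holds with $m^4$. For planar domains and for polytopes it fails with any constant. We also show that nondegenerate manifolds of arbitrary codimension control a network inside their convex hulls with a loss polynomial in the width, and that the same data control the hidden layer. All the upper bounds come from one integral formula of Cauchy type.

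**Keywords:** One hidden layer, ReLU network, boundary determination, maximum principle, extrapolation.

## 1 Introduction

Training sees a neural network only through its values on the data, and data often occupy a set of measure zero, such as a sphere of normalized inputs or a manifold of low dimension. A basic part of the black-box problem is to decide how much of the network these values fix.

Huang (2024) found a special case in which they fix everything. When the hyperplanes of a two-layer ReLU network form a given grid, or a suitable projective image of one, the linear pieces along the coordinate edges determine all the others (theorem 11 of that paper). Huang named this the *boundary-determination problem* and placed it beside Cauchy's formula and the boundary-value problems of differential equations.

Three things separate this observation from its classical models. The hyperplanes of a trained network are unknown and need not form a grid. A classical boundary is a surface, rather than a union of full-dimensional regions. Finally, the classical results are stable under errors in the boundary data. Stability is the main difficulty here. Weights can be arbitrarily large and nearly coincident units can cancel, so compactness is not available. Moreover, by universal approximation, a wide network can be small on the boundary and large inside.

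We remove all three restrictions. For a bounded smooth convex domain of positive curvature in dimension $n\ge4$, every network with $m$ hidden units satisfies
$$\max_{\bar\Omega}|g|\le C\,m^2\log m\,\max_{\partial\Omega}|g|,\tag{1.1}$$
and no factor of order smaller than $m^2$ is possible.

### 1.1 Related Work

The gradient of a two-layer network has a constant jump across each of its hyperplanes (DeVore, Hanin and Petrova, 2021), and reading parameters from such jumps is a standard device (Rolnick and Kording, 2020). Uniqueness from *exact* boundary values follows from this by elementary arguments, and we do not claim it as new. For networks of fixed width with unrestricted weights, Petersen, Raslan and Voigtlaender (2021) and Lindsey (2026) studied closedness, and Shmalo (2026) studied Lipschitz constants. Berner, Elbrächter and Grohs (2019) proved inverse stability for restricted parametrizations, using a norm that controls the gradient.

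Beise and Dias Da Cruz (2020) gave a maximum principle for networks whose width is at most the input dimension. Chui, Li and Mhaskar (1994) showed that one hidden layer of threshold units cannot give localized approximation. Dong and Ma (2022) asked when agreement of two models on one distribution forces agreement on another, and showed that this fails off the support for two-layer ReLU networks of unbounded width. Kalavasis, Zadik and Zampetakis (2024) obtained positive results for polynomials. To our knowledge, no stability bound depending only on the width was known for wide ReLU networks observed on a set of measure zero.

Two ingredients below are borrowed. Restriction to a random line separates kinks in proportion to the distance between their parameters. Chen, Klivans and Meka (2021) used this to learn networks from unrestricted queries, and Carrière, Cuturi and Oudot (2017) used a similar argument for sliced Wasserstein distances. Our lower bound uses the Fourier method of Siegel and Xu (2022). A curved boundary contains no line, and the main new step is to cancel exactly the terms that curvature introduces.

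### 1.2 Road Map of the Paper

**Section 2** formulates the problem, exhibits cases of failure (proposition 1) and proves the lower bound $m^2$ (proposition 2). **Section 3** recovers a network from its values on one closed curve (theorem 1). **Section 4** finds good curves inside a manifold, which gives the exponent 2 for one class of manifolds (theorem 2) and polynomial stability for nondegenerate analytic manifolds (theorem 3). **Section 5** proves inequality 1.1 (theorem 4) and the stability of the hidden layer (theorem 5). **Section 6** summarizes the consequences for the black box, and **section 7** states what remains open. No result of Huang (2024) is used in the proofs.

## 2 The Boundary-Determination Problem

This section defines the quantity to be estimated and establishes the limits of any positive result.

### 2.1 Preliminaries

Write $\sigma(t)=\max\{0,t\}$. Let $\mathcal A$ be the set of affine functions $\ell(x)=w\cdot x+b$ on $\mathbb R^n$ with $|w|=1$, with the distance $\|\ell-\tilde\ell\|=|w-\tilde w|+|b-\tilde b|$. A *flat* is an affine subspace of codimension two, and $\mathcal H^k$ is $k$-dimensional Hausdorff measure. We always assume $m\ge2$. The positive constants $c$ and $C$ may change from line to line and never depend on $m$ or on the network.

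**Definition 1 (Two-layer ReLU network).** The class $\mathcal N_m$ consists of the functions
$$g(x)=A(x)+\sum_{i=1}^m\lambda_i\sigma(\ell_i(x)),\tag{2.1}$$
where $A$ is affine, $\ell_i\in\mathcal A$ and $\lambda_i\in\mathbb R$. Following Huang, we call the hyperplanes $\{\ell_i=0\}$ *knots*.

This class contains every network with $m$ hidden ReLUs and is preserved by affine changes of variables. Since $\sigma(-t)=\sigma(t)-t$, units with the same knot can be merged. We therefore assume that the knots are distinct.

**Definition 2 (Determination constant).** For $X,K\subset\mathbb R^n$, let $\Lambda_m(X,K)$ be the least number such that
$$\sup_K|g|\le\Lambda_m(X,K)\sup_X|g|\qquad\text{for all }g\in\mathcal N_m,$$
and let it be $\infty$ if there is none. For a bounded domain, write $\Lambda_m(\Omega)=\Lambda_m(\partial\Omega,\bar\Omega)$.

Two networks of width $m$ that differ by at most $\varepsilon$ on $X$ thus differ by at most $\Lambda_{2m}(X,K)\varepsilon$ on $K$, whatever their knots are.

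### 2.2 Failure of Determination

**Proposition 1.** *The following hold.*

*(a) If $K$ is not contained in the closed convex hull of $X$, then $\Lambda_m(X,K)=\infty$.*

*(b) If $\Omega$ is a convex polytope with $k$ facets, then $\Lambda_m(\Omega)=\infty$ for $m\ge2^k$.*

*(c) If $\Omega\subset\mathbb R^2$ is a bounded convex domain, then $\Lambda_m(\Omega)=\infty$ for $m\ge6$.*

*Proof.* For (a), use one unit whose knot separates a point of $K$ from $X$.

For (b), write $\Omega=\{A_1>0,\dots,A_k>0\}$ with affine $A_j$. Fix $x_0\in\Omega$ and $0<\varepsilon<\min_jA_j(x_0)$, and set
$$g=\sum_{S\subset\{1,\dots,k\}}(-1)^{|S|}\sigma\Big(\varepsilon-\sum_{j\in S}A_j\Big).$$
Where some $A_j$ vanishes, the terms cancel in pairs. On the other hand, $g(x_0)=\varepsilon$.

For (c), assume $0\in\Omega$. Let the axes meet $\partial\Omega$ at $(a_\pm,0)$ and $(0,b_\pm)$, and put $A_{\alpha\beta}=1-x_1/a_\alpha-x_2/b_\beta$ for $\alpha,\beta\in\{+,-\}$. Their minimum
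$$p=1-\max_\alpha(x_1/a_\alpha)-\max_\beta(x_2/b_\beta)$$
belongs to $\mathcal N_2$. The set $\{p>0\}$ is the open quadrilateral with these four vertices, so it lies in $\Omega$.

At any $y\in\bar\Omega$, at most one $A_{\alpha\beta}$ is negative. Otherwise the identity $A_{++}+A_{--}=A_{+-}+A_{-+}$ would give two negative ones belonging to adjacent sides. The common vertex of those sides would then lie strictly between $y$ and a point of $\{p>0\}$, hence in $\Omega$, which is false. Consequently $g=p+\sum\sigma(-A_{\alpha\beta})\in\mathcal N_6$ equals $\sigma(p)$ on $\bar\Omega$. It vanishes on $\partial\Omega$, and $g(0)=1$. ∎

**Remark.** Part (b) includes the cube considered by Huang. One hidden layer is also essential, since two hidden layers realize the bump $\sigma(\varepsilon-\|x-x_0\|_1)$.

### 2.3 A Lower Bound

**Proposition 2.** *If $X$ is bounded and $K$ contains a point $x_0\notin\bar X$, then $\Lambda_m(X,K)\ge cm^2$.*

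*Proof.* Choose a smooth function $\phi$, periodic with a large period in each variable, that vanishes on $X$ and equals 1 at $x_0$. Expand it as
$$\phi(x)=\sum_{\nu\in\mathbb Z^n}a_\nu\cos(\alpha\,\nu\cdot x+\vartheta_\nu),$$
where $a_\nu$ decreases faster than any power of $|\nu|$. Let $k_\nu=\lfloor cm(1+|\nu|)^{-n-1}\rfloor$, with $c$ so small that $\sum k_\nu\le m$.

On a ball containing $X$ and $x_0$, replace the $\nu$th term by its piecewise linear interpolant in the variable $\nu\cdot x$, with $k_\nu$ equally spaced interior knots. The error is at most
$$C|a_\nu||\nu|^2(k_\nu+1)^{-2}\le C|a_\nu|(1+|\nu|)^{2n+4}m^{-2}.$$
The interpolants with $k_\nu=0$ sum to an affine function. We obtain $g\in\mathcal N_m$ with $|g-\phi|\le Cm^{-2}$ on the ball, which proves the claim for large $m$. For the remaining $m$, use $\Lambda_m\ge1$. ∎

## 3 Determination over One Loop

This section expresses the value of a network at a point as an integral along a closed curve. The size of the kernel is governed by the way the curve crosses the knots. Constants in this section depend only on $n$ and on the number $L$ below.

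### 3.1 Preliminaries

**Definition 3 (Loop).** Let $L\ge1$ and $\mathbb T=\mathbb R/\mathbb Z$. An *$L$-loop around $x_0$* is a $C^2$ map $\gamma:\mathbb T\to\mathbb R^n$ such that $|\gamma|,|\gamma'|,|\gamma''|\le L$ and the convex hull of $\gamma(\mathbb T)$ contains the closed ball $B(x_0,1/L)$. It is an $L$-loop around a set $K$ if this holds for every $x_0\in K$.

**Definition 4 (Cost of a loop).** A loop is *transverse* to the knots of equation 2.1 if the functions $\ell_i\circ\gamma$ have only simple zeros and no two of them have a common zero. Let $t_1,\dots,t_J$ be all these zeros, called *crossings*. Denote by $\ell^j=w^j\cdot x+b^j$ the function $\ell_i$ that vanishes at $\gamma(t_j)$, and by $H^j$ its knot. Put
$$\theta_j=|w^j\cdot\gamma'(t_j)|,\qquad\rho_j=\min\Big\{1,\ \min_{H\ne H^j}\operatorname{dist}\big(\gamma(t_j),H^j\cap H\big)\Big\},$$
where $H$ runs over the knots and the distance to the empty set is infinite. The *cost* of the loop is
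$$\mathcal C(\gamma)=1+S^2+\sum_{j=1}^J\frac1{\theta_j\rho_j},\qquad\text{where }S=\sum_{j=1}^J\frac1{\theta_j}.\tag{3.1}$$

The cost does not involve the output weights or the distances between knots. In particular, parallel knots may be arbitrarily close.

**Lemma 1.** *For an $L$-loop around $x_0$, the matrix $\Gamma=\int_{\mathbb T}\gamma'\gamma'^T\,dt$ satisfies $\Gamma\ge L^{-2}I$. There is also a probability density $\psi\le L^2$ on $\mathbb T$ with $\int\gamma\psi\,dt=x_0$.*

*Proof.* Let $|e|=1$. The range of $e\cdot\gamma$ has length at least $2/L$. The Cauchy–Schwarz inequality therefore gives the first claim.

The barycenters $\int\gamma\psi$ of probability densities $\psi\le L^2$ form a compact convex set. Choose $t$ with $e\cdot\gamma(t)\ge e\cdot x_0+1/L$. The uniform density on $[t,t+L^{-2}]$ has a barycenter $y$ with $e\cdot y\ge e\cdot x_0$. Since $e$ is arbitrary, $x_0$ belongs to the set. ∎

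**Lemma 2.** *Let $\ell,\tilde\ell\in\mathcal A$ have distinct knots $H,\tilde H$, and suppose $w\cdot\tilde w\ge0$. Let $x\in H$, $|x|\le L$, and $0<\rho\le\min\{1,\operatorname{dist}(x,H\cap\tilde H)\}$. Then $\|\ell-\tilde\ell\|\le C|\tilde\ell(x)|/\rho$.*

*Proof.* Let $u$ be the component of $\tilde w$ orthogonal to $w$. If $u\ne0$, then $\operatorname{dist}(x,H\cap\tilde H)=|\tilde\ell(x)|/|u|$. Hence $|u|\le|\tilde\ell(x)|/\rho$ in all cases. Now use $|w-\tilde w|\le\sqrt2|u|$ and $|b-\tilde b|\le|\tilde\ell(x)|+L|w-\tilde w|$. ∎

### 3.2 Construction of the Kernel

The second derivative of $g\circ\gamma$ consists of point masses at the crossings and the curvature term $\nabla g\cdot\gamma''$. We have no bound for $\nabla g$. The next lemma chooses a test function for which the curvature term is cancelled by a correction at the crossings.

**Lemma 3.** *Let $\gamma$ be a transverse $L$-loop. Let $N(\ell,t)$ be defined for $t\in\mathbb T$ and $\ell\in\mathcal A$ with $|b|\le L$. Suppose that $N$ is bounded by 1, is 1-Lipschitz in each variable, and satisfies $N(-\ell,t)=-N(\ell,t)$. Then there is a signed measure $\kappa$ on $\mathbb T$, of total variation $\|\kappa\|\le C\mathcal C(\gamma)$, such that $\int A\circ\gamma\,d\kappa=0$ for every affine $A$, and*
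$$\int\sigma(\ell_i\circ\gamma)\,d\kappa=\int_{\{\ell_i\circ\gamma>0\}}\partial_tN(\ell_i,t)\,dt\tag{3.2}$$
*for every $i$ with $|b_i|\le L$.*

*Proof.* If there are no crossings, take $\kappa=0$. Otherwise we proceed in three steps.

**Step 1 (Reduction to interpolation).** Let $v$ be a Lipschitz function on $\mathbb T$ such that $\kappa=v''$ is a measure and $\int v\gamma''\,dt=0$. Then $\kappa$ annihilates every $A\circ\gamma$, and
$$W(t)=\int_0^tv(s)\gamma''(s)\,ds$$
is periodic.

Let $f=\ell_i\circ\gamma$. For every Lipschitz function $R$ on $\mathbb T$,
$$\int_{\{f>0\}}R'\,dt=-\sum_{f(t)=0}\operatorname{sgn}f'(t)\,R(t).\tag{3.3}$$
The distributional second derivative of $\sigma(f)$ is $1_{\{f>0\}}f''+\sum_{f(t)=0}|f'(t)|\delta_t$, and $f''v=(w_i\cdot W)'$. Hence
$$\int\sigma(f)\,d\kappa=\sum_{f(t)=0}\operatorname{sgn}f'(t)\,\big(f'(t)v(t)-w_i\cdot W(t)\big).$$
Applying equation 3.3 to $N(\ell_i,\cdot)$, we see that equation 3.2 holds provided that
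$$v(t_j)=\frac{P_j}{D_j},\qquad P_j=w^j\cdot W(t_j)-N(\ell^j,t_j),\qquad D_j=w^j\cdot\gamma'(t_j)\tag{3.4}$$
for all $j$. The quotient is unchanged when $\ell^j$ is replaced by $-\ell^j$.

**Step 2 (Solution of the interpolation problem).** Put $h=c_0/S$, with $c_0\le1$ to be chosen. Let $\phi_j$ be the hat function that equals 1 at $t_j$ and decreases linearly to zero on each side. On each side it reaches zero at distance $h$ or at the next crossing, whichever is nearer. Then $\phi_j(t_k)=\delta_{jk}$ and $\int\phi_j\le h$.

For $y\in\mathbb R^J$, define
$$z=\sum_jy_j\phi_j,\qquad\beta=\Gamma^{-1}\int z\gamma''\,dt,\qquad v=z+\beta\cdot\gamma.$$
Since $\int(\beta\cdot\gamma)\gamma''\,dt=-\Gamma\beta$, we have $\int v\gamma''\,dt=0$. Both $\beta$ and $W$ depend linearly on $y$, and lemma 1 gives
$$|\beta|+\|W\|_\infty\le Ch\|y\|_1.$$

Equation 3.4 becomes
$$y_j=-\frac{N(\ell^j,t_j)}{D_j}+\Big[\frac{w^j\cdot W(t_j)}{D_j}-\beta\cdot\gamma(t_j)\Big].$$
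Because $|D_j|=\theta_j\le L$, the bracket has absolute value at most $Ch\|y\|_1/\theta_j$. It therefore defines a linear map of $y$ whose norm on $(\mathbb R^J,\|\cdot\|_1)$ is at most $ChS=Cc_0$. Fix $c_0$ so that this is at most $1/2$. The system then has a solution, and it satisfies
$$\|y\|_1\le2S,\qquad|\beta|+\|W\|_\infty\le C,\qquad|y_j|\le C/\theta_j.\tag{3.5}$$

**Step 3 (Total variation).** We have $\kappa=z''+\beta\cdot\gamma''\,dt$, and $\|z''\|$ is at most twice the sum of the absolute slopes of the linear pieces of $z$. Consider the gap between consecutive crossings $t_j$ and $t_k$, of length $\tau$.

If $\tau>h$, then $z$ has at most three pieces there, with absolute slopes at most $(|y_j|+|y_k|)/h$. All such gaps together contribute at most $C\|y\|_1/h\le CS^2$.

If $\tau\le h$, then $z$ is linear on the gap. Label its ends so that $\theta_j\le\theta_k$, and choose the sign of $\ell^k$ so that $w^j\cdot w^k\ge0$. Put $\varepsilon=\|\ell^j-\ell^k\|$. By equation 3.5, $|v|\le C/\theta_j$ on the gap. Thus
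$$|P_j|\le C,\qquad|P_j-P_k|\le C(\varepsilon+\tau/\theta_j),\qquad|D_j-D_k|\le C(\varepsilon+\tau).$$
It follows that
$$|v(t_j)-v(t_k)|\le\frac{|P_j-P_k|}{\theta_k}+\frac{|P_j||D_j-D_k|}{\theta_j\theta_k}\le\frac{C(\varepsilon+\tau)}{\theta_j\theta_k}.\tag{3.6}$$

Since $\tau\le h\le\theta_k$, Taylor's formula at $t_k$ gives $|\ell^k(\gamma(t_j))|\le C\theta_k\tau$. If the two knots are distinct, lemma 2 yields $\varepsilon\le C\theta_k\tau/\rho_j$. If they coincide, then $\varepsilon=0$. In both cases inequality 3.6 bounds the slope of $z=v-\beta\cdot\gamma$ by
$$C\Big(\frac1{\theta_j\rho_j}+\frac1{\theta_j^2}\Big).$$
Each crossing is an end of two gaps, and $\sum\theta_j^{-2}\le S^2$. Summation gives $\|\kappa\|\le C\mathcal C(\gamma)$. ∎

### 3.3 The Integral Formula

**Theorem 1 (Integral formula of Cauchy type).** *Fix the knots, and let $\gamma$ be a transverse $L$-loop around a set $K$.*

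*(a) For each $x_0\in K$ there is a signed measure $\kappa$ with $\|\kappa\|\le C\mathcal C(\gamma)$ such that every network with these knots satisfies*
$$g(x_0)=\int_{\mathbb T}g(\gamma(t))\,d\kappa(t).$$

*(b) Let $F:\mathcal A\to\mathbb R$ be even and 1-Lipschitz, and let it vanish whenever the knot of $\ell$ misses $K$. Then there is a signed measure $\kappa$ with $\|\kappa\|\le C\mathcal C(\gamma)$ such that every network with these knots satisfies*
$$\sum_i\lambda_iF(\ell_i)=\int_{\mathbb T}g(\gamma(t))\,d\kappa(t).$$

*Proof.* For a bounded probability density $\psi$ and $0\le t\le1$, put
$$I_\pm(\ell,t)=\int_0^t\sigma(\pm\ell(\gamma(s)))\,\psi(s)\,ds,\qquad I_\pm(\ell)=I_\pm(\ell,1).$$
These functions are bounded and Lipschitz for $|b|\le L$. Given an even function $F$ that vanishes where $I_+I_-=0$, define
$$N(\ell,t)=F(\ell)\Big(\frac{I_+(\ell,t)}{I_+(\ell)}-\frac{I_-(\ell,t)}{I_-(\ell)}\Big),$$
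with $N=0$ where $F=0$. This function is odd in $\ell$ and vanishes at $t=0$ and $t=1$. Moreover,
$$\int_{\{\ell\circ\gamma>0\}}\partial_tN(\ell,t)\,dt=F(\ell).$$

Suppose that $N$ and its Lipschitz constant are bounded by $C$. Lemma 3 then gives a measure $\kappa$ of the required size with
$$\int g\circ\gamma\,d\kappa=\sum_i\lambda_iF(\ell_i).\tag{3.7}$$
A unit with $|b_i|>L$ is affine along the loop and contributes zero to both sides.

For (b), take $\psi=1$. If the knot of $\ell$ meets $K$, then $\ell\circ\gamma$ takes both values $\pm1/L$, so $I_\pm(\ell)\ge c$. The denominators in $N$ may therefore be replaced by $\max\{I_\pm,c\}$. Also $|F|\le C$, because a bounded change of $b$ moves the knot off $K$. So $N$ is bounded and Lipschitz, and equation 3.7 is the claim.

For (a), take $\psi$ from lemma 1 and $F=-\min\{I_+,I_-\}$. The function $(p,q,r)\mapsto r\min\{p,q\}/p$, extended by zero at $p=0$, is Lipschitz on the convex set $\{0\le r\le p,\ q\ge0\}$, since its partial derivatives there are bounded by 1. Hence $N$ is again bounded and Lipschitz. Because $\ell(x_0)=I_+(\ell)-I_-(\ell)$, we have
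$$F(\ell)=\sigma(\ell(x_0))-\int\sigma(\ell\circ\gamma)\,\psi\,dt.$$
The right side of equation 3.7 is therefore $g(x_0)-\int(g\circ\gamma)\psi\,dt$. The measure $\kappa+\psi\,dt$ proves (a). ∎

## 4 Determination over a Manifold

By theorem 1, it suffices to find one loop of small cost in the set where the network is observed. The loop may depend on the knots, and we find it by a random choice. A *manifold* here is a smooth embedded submanifold $M\subset\mathbb R^n$ without boundary, of dimension $d$ with $2\le d<n$. It need not be closed.

### 4.1 Random Loops

**Definition 5 (Sweep).** An *$L$-sweep of $M$ around $K$* is a random $L$-loop $\gamma$ in $M$ around $K$ with the following property. For each $t$, the pair $(\gamma(t),\gamma'(t))$ has density at most $L$ with respect to the measure $d\mathcal H^d(x)\,d\xi$ on the tangent bundle.

**Lemma 4.** *Let $M$ be connected, and let $K$ be a compact subset of the interior of its convex hull. Then some relatively compact open subset of $M$ has an $L$-sweep around $K$, for some $L$.*

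*Proof.* By compactness, the convex hull of finitely many points of $M$ contains a neighborhood of $K$. Join these points by a closed curve in $M$. Approximate the curve uniformly by a trigonometric polynomial $\gamma_0$ that lies in a tubular neighborhood of $M$. With $\pi$ the nearest-point projection onto $M$, put
$$\gamma_\omega(t)=\pi(y_\omega(t)),\qquad y_\omega(t)=\gamma_0(t)+\omega_1\cos2\pi t+\omega_2\sin2\pi t,\tag{4.1}$$
where $\omega=(\omega_1,\omega_2)$ is uniform in a closed ball about the origin of $\mathbb R^{2n}$.

If the approximation is close and the ball is small, these are $L$-loops around $K$ that lie in one compact subset of $M$. For each $t$, the pair $(y_\omega(t),y_\omega'(t))$ is uniform in an ellipsoid of fixed volume. The map $(y,\eta)\mapsto(\pi(y),D\pi(y)\eta)$ is a submersion into the tangent bundle, so on compact sets it sends bounded densities to bounded densities. ∎

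For $\ell\in\mathcal A$ with knot $H$, let $G(x)\le1$ be the length of the projection of $w$ onto $T_xM$. Write $M_H=\{x\in M\cap H:G(x)>0\}$, and let $\nu_H$ be the measure $G^{-1}\mathcal H^{d-1}$ on $M_H$. For every open set $O$, the coarea formula gives
$$\nu_H(O)\le\liminf_{\alpha\to0}\frac1{2\alpha}\mathcal H^d\{x\in M\cap O:|\ell(x)|<\alpha\}.\tag{4.2}$$
For a flat $Z\subset H$, write $r_Z(x)=\operatorname{dist}(x,Z)$.

**Lemma 5.** *Let $M$ have an $L$-sweep, and let $q$ be a continuous function on $[1,\infty)$. Suppose that for all $\ell\in\mathcal A$, all flats $Z\subset H$, all $\alpha>0$ and all $T\ge1$,*
$$\mathcal H^d\{x\in M:|\ell(x)|<\alpha\}\le L\alpha,\tag{4.3}$$
$$\int_{M_H}\min\{1,(TGr_Z)^{-2}\}\,d\mathcal H^{d-1}\le q(T).\tag{4.4}$$
*There are $c$ and $C$, depending only on $n$ and $L$, with the following property. If $T_0\ge1$ and $m^2q(T_0)\le c$, then for any set of at most $m$ knots some loop of the sweep is transverse and satisfies*
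$$\mathcal C(\gamma)\le Cm^2\Big(1+\int_1^{T_0}q(T)\,dT\Big).$$

*Proof.* Fix $\ell$ and put $f=\ell\circ\gamma$. By inequality 4.3, the expected length of $\{|f|<\alpha\}$ is at most $C\alpha$. If $f$ has a multiple zero, this length is at least $c\sqrt\alpha$ for small $\alpha$. So all zeros of $f$ are almost surely simple, and in particular $\gamma$ meets $H$ only in $M_H$.

We next use the Kac–Rice argument (Azaïs and Wschebor, 2009). For every nonnegative Borel function $\Phi$ on the tangent bundle,
$$\mathbb E\sum_{f(t)=0}\Phi(\gamma(t),\gamma'(t))\le L\int_{M_H}\int_{\xi\in T_xM}\Phi(x,\xi)\,|w\cdot\xi|\,d\xi\,d\nu_H(x).\tag{4.5}$$
To verify this, first let $\Phi$ be continuous with compact support over $\{G>0\}$. The sum is the limit of $(2\alpha)^{-1}\int_{\{|f|<\alpha\}}|f'|\Phi\,dt$ as $\alpha\to0$. Fatou's lemma, the density bound and the coarea formula then give the inequality. An inequality between measures that holds for such $\Phi$ holds for all nonnegative Borel $\Phi$.

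Only $|\xi|\le L$ matters on the left side. Taking $\Phi=|w\cdot\xi|^{-1}$ on this range, and using $\nu_H(M_H)\le L$, we obtain $\mathbb ES\le Cm$. Also,
$$\int_{|\xi|\le L,\ |w\cdot\xi|<s}|w\cdot\xi|\,d\xi\le CG\min\{1,s^2/G^2\}.$$
Take $s=1/(Tr_Z)$. By inequalities 4.4 and 4.5, the expected number of crossings of $H$ with $\theta_jr_Z(\gamma(t_j))<1/T$ is at most $Cq(T)$.

Let $Y_j\in[0,\infty]$ be the maximum of $1/(\theta_jr_Z(\gamma(t_j)))$ over the flats $Z$ in which $H^j$ meets another knot, and let $Y_j=0$ if there is no such flat. There are at most $m^2$ ordered pairs of knots, so
$$\mathbb E\,\#\{j:Y_j>T\}\le Cm^2q(T).$$
Since $J\le LS$, integration gives
$$\mathbb E\sum_j\min\{Y_j,T_0\}\le Cm+Cm^2\int_1^{T_0}q(T)\,dT.$$

For small $c$, the probability that some $Y_j$ exceeds $T_0$ is at most $1/4$. By Markov's inequality, there is therefore a loop with only simple zeros for which every $Y_j\le T_0$, and for which $S$ and $\sum Y_j$ are at most four times the bounds above. This loop meets no intersection of two knots, so it is transverse. Finally, $1/(\theta_j\rho_j)\le1/\theta_j+Y_j$, which gives the bound on the cost. ∎

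### 4.2 Manifolds with Exponent Two

**Definition 6 (Bounded planar marginals).** A manifold $M$ has *bounded planar marginals* if every compact $M'\subset M$ has a constant $C$ such that
$$\mathcal H^d\{x\in M':Px\in E\}\le C|E|$$
for all linear maps $P:\mathbb R^n\to\mathbb R^2$ with orthonormal rows and all Borel sets $E\subset\mathbb R^2$.

**Theorem 2 (Determination from a manifold).** *Let $M$ be connected with bounded planar marginals, and let $K$ be a compact subset of the interior of its convex hull. Then*
$$\Lambda_m(M,K)\le Cm^2\log^2m.$$
*If $M$ is bounded and $K\not\subset\bar M$, then also $\Lambda_m(M,K)\ge cm^2$.*

*Proof.* Replace $M$ by the relatively compact subset from lemma 4. Inequality 4.3 then follows from definition 6. On $H$, the distance $r_Z$ equals $|\tilde\ell|$ for some $\tilde\ell\in\mathcal A$ whose gradient is orthogonal to $w$. Thus inequality 4.2 gives $\nu_H\{r_Z<s\}\le C\min\{s,1\}$. Since $G\le1$, the left side of inequality 4.4 is at most
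$$\int\min\{1,(Tr_Z)^{-1}\}\,d\nu_H\le\frac{C\log(2T)}T.$$
Lemma 5 with $T_0=Cm^3$ gives a loop of cost at most $Cm^2\log^2m$. Theorem 1(a) gives the upper bound, and proposition 2 gives the lower bound. ∎

**Example.** Spheres of dimension at least 3 have bounded planar marginals, by lemma 6 below. The property also passes to products. Indeed, $P$ depends on each factor only through an orthogonal projection onto a plane, and these projections jointly have a bounded density with bounded support. So theorem 2 applies to inputs made of separately normalized blocks of length at least 4. Their convex hull is a product of balls, and the codimension is the number of blocks.

### 4.3 Analytic Manifolds

Polynomial stability needs only a qualitative hypothesis when $M$ is analytic. We use the following facts about globally subanalytic sets (van den Dries and Miller, 1996):

- They are closed under first-order definitions.
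- The members of a globally subanalytic family of subsets of $\mathbb R$ have a uniformly bounded number of components.
- A globally subanalytic function $a(\varepsilon)$ that tends to zero as $\varepsilon\to0^+$ is $O(\varepsilon^s)$ for some $s>0$.

**Theorem 3 (Polynomial stability).** *Let $M$ be a connected real-analytic manifold of dimension $d\ge2$. Suppose that every flat meets $M$ in dimension at most $d-2$, and that every hyperplane is tangent to $M$ along a set of dimension at most $d-2$. Then for each compact $K$ in the interior of the convex hull of $M$ there are $C$ and $p$ with $\Lambda_m(M,K)\le Cm^p$.*

*Proof.* The loops of equation 4.1 are analytic in $(\omega,t)$. Consider
$$\Phi(\omega,\ell)=\min_t\big(|\ell(\gamma_\omega(t))|+|w\cdot\gamma_\omega'(t)|\big),\qquad\Phi(\omega,Z)=\min_t\operatorname{dist}(\gamma_\omega(t),Z),$$
where $|b|\le L$ and the flat $Z$ meets $B(0,L+1)$. Write $\zeta$ for either kind of parameter. The parameters range over a compact set, and $\Phi$ is continuous and globally subanalytic.

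For fixed $\zeta$, the set $\{\omega:\Phi(\omega,\zeta)=0\}$ is null. To see this, note that $(\omega,t)\mapsto\gamma_\omega(t)$ is a submersion. Hence almost every loop avoids a given analytic subset of codimension at least two, and almost every loop is transverse to the hypersurface $M_H$.

Let $E_{\zeta,\varepsilon}=\{\omega:\Phi(\omega,\zeta)\le\varepsilon\}$. Let $a(\varepsilon)$ be the supremum of the side lengths of axis-parallel cubes contained in some $E_{\zeta,\varepsilon}$. Compactness and the preceding paragraph show that $a(\varepsilon)\to0$. Thus $a(\varepsilon)<a:=C\varepsilon^s$ for small $\varepsilon$.

Set $E^0=E_{\zeta,\varepsilon}$ and $E^k=\{\omega:\omega+[0,a]e_k\subset E^{k-1}\}$ for $1\le k\le2n$. Then $E^{2n}$ is empty. Each line parallel to $e_k$ meets $E^{k-1}$ in a uniformly bounded number of intervals, and each interval loses length at most $a$ in the passage to $E^k$. Hence $|E_{\zeta,\varepsilon}|\le C\varepsilon^s$.

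A network gives at most $m$ knots and $m^2$ flats. For $\varepsilon=cm^{-2/s}$, some $\omega$ lies outside all the corresponding sets. Its loop is transverse, with $\theta_j,\rho_j\ge\varepsilon$ for all $j$. By Rolle's theorem, crossings of the same knot are at least $\varepsilon/L$ apart, so $J\le Lm/\varepsilon$. The cost is therefore at most $Cm^2\varepsilon^{-4}$, and theorem 1(a) applies. ∎

**Example.** Let $n\ge3$, and let $P:\mathbb R^2\to\mathbb R^n$ be a generic polynomial map of degree $D\ge n+2$. Among complex bivariate polynomials of degree at most $D$, those that become reducible after adding a constant lie in a cone of codimension at least $D-2\ge n$. Hence $\ell\circ P$ is irreducible for every $\ell\in\mathcal A$. Each such polynomial has finitely many singular zeros, and two nonproportional ones have finitely many common zeros. Every embedded patch of this two-dimensional surface therefore satisfies the hypotheses of theorem 3, however large $n$ is.

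## 5 Maximum Principle

This section treats the boundary of a convex domain. Convexity saves a logarithm in theorem 2, and a rescaling makes the estimate uniform up to the boundary.

### 5.1 Convex Patches

**Lemma 6.** *Let $n\ge3$, and let $Q\subset\mathbb R^n$ be compact and convex, of diameter at most $L$. Let $f$ have an $L$-Lipschitz gradient on $Q$, and suppose that $f-|x|^2/(2L)$ is convex there. Put $M=\{f=0\}\cap\operatorname{int}Q$, and assume that $f$ is smooth near $M$ with $L^{-1}\le|\nabla f|\le L$ on $M$.*

*Then inequality 4.3 holds with $C$ in place of $L$, and inequality 4.4 holds with*
$$q(T)=C/T\quad(n\ge4),\qquad q(T)=C/\sqrt T\quad(n=3).$$
*For $n\ge4$, the manifold $M$ has bounded planar marginals. All constants depend only on $n$ and $L$.*

*Proof.* Let $V$ be an affine subspace of dimension $k\ge2$ that meets $Q$. Use polar coordinates in $V$ about the point where $f$ is smallest on $V\cap Q$. Along each ray in $V\cap Q$ we have $df/dr\ge r/L$, and so $r^{k-1}dr\le C\,df$. It follows that
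$$\mathcal H^k\big(V\cap Q\cap\{|f|<\alpha\}\big)\le C\alpha.$$

Apply this to the fibers of an orthogonal projection $P$ of rank at most $n-2$. For open $E$, Fubini's theorem and the coarea formula give
$$\int_{M\cap P^{-1}E}\frac{d\mathcal H^{n-1}}{|\nabla f|}\le\liminf_{\alpha\to0}\frac{|Q\cap P^{-1}E\cap\{|f|<\alpha\}|}{2\alpha}\le C|E|.$$
Rank one gives inequality 4.3. For $n\ge4$, rank two gives bounded planar marginals.

Next we show that $G$ is nearly constant on $M_H$. Let $\nabla_Hf$ be the component of $\nabla f$ parallel to $H$, so that $G=|\nabla_Hf|/|\nabla f|$. For $x,y\in M_H$, strong convexity gives
$$0\ge\nabla_Hf(x)\cdot(y-x)+|y-x|^2/(2L).$$
Hence $|y-x|\le2L|\nabla_Hf(x)|$, and $|\nabla_Hf(y)|\le(1+2L^2)|\nabla_Hf(x)|$. So there is a number $G_0>0$ with $cG_0\le G\le CG_0$ on $M_H$. Put $s_0=1/(TG_0)$. The left side of inequality 4.4 is then at most
$$C\sum_{k\ge0}4^{-k}\,\mathcal H^{n-2}\{x\in M_H:r_Z(x)<2^ks_0\}.\tag{5.1}$$

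**Case $n\ge4$.** Inequality 4.2 and the bound on planar marginals give $\nu_H\{r_Z<s\}\le Cs$. Thus the set $\{x\in M_H:r_Z<s\}$ has measure at most $CG_0s$. Expression 5.1 is at most $CG_0s_0=C/T$.

**Case $n=3$.** Here $M_H$ is part of the boundary of a planar convex set, and its curvature is at least $1/(L|\nabla_Hf|)\ge c/G_0$. The part whose tangent makes an angle at most $\alpha$ with the line $Z$ has length at most $CG_0\alpha$. The remaining part inside the strip $\{r_Z<s\}$ has length at most $Cs/\alpha$. Taking $\alpha=\sqrt{s/G_0}$ bounds the total length in the strip by $C\sqrt{G_0s}$. Expression 5.1 is at most $C\sqrt{G_0s_0}=C/\sqrt T$. ∎

### 5.2 Determination from the Boundary

**Theorem 4 (Maximum principle).** *Let $\Omega\subset\mathbb R^n$ be a bounded convex domain whose boundary is smooth and has positive principal curvatures. Then*
$$cm^2\le\Lambda_m(\Omega)\le\begin{cases}Cm^2\log m,&n\ge4,\\[2pt]Cm^4,&n=3,\end{cases}$$
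*where $c$ and $C$ depend only on $\Omega$. For ellipsoids, $C$ is an absolute constant.*

*Proof.* The lower bound is proposition 2.

Suppose that a patch as in lemma 6 has an $L$-sweep around a point $x_0$. Apply lemma 5 with $T_0=Cm^2$ if $n\ge4$, and with $T_0=Cm^4$ if $n=3$. We obtain a loop of cost at most $Cm^2\log m$ or $Cm^4$, respectively. Theorem 1(a) then bounds $|g(x_0)|$ as required. It remains to provide such a patch and sweep for every $x_0\in\Omega$, after an affine change of variables, with one value of $L$. Let $\delta=\operatorname{dist}(x_0,\partial\Omega)$, and let $\delta_0$ be a small constant depending on $\Omega$.

**Case $\delta\ge\delta_0$.** These points form a compact set $K\subset\Omega$, and lemma 4 gives a sweep of $\partial\Omega$ around $K$. Place the origin in $\Omega$, and let $f+1$ be the square of the Minkowski functional of $\Omega$. Away from the origin its Hessian is homogeneous of degree zero, and it is positive definite by the curvature assumption. So lemma 6 applies on a ball $Q$ whose interior contains $\bar\Omega$.

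**Case $\delta<\delta_0$.** Choose orthogonal coordinates $(z,x_n)$ with origin at a boundary point nearest to $x_0$, so that $x_0=(0,\delta)$. Apply the map $(z,x_n)\mapsto(z/\sqrt\delta,x_n/\delta)$. The point becomes $(0,1)$. Over any fixed ball $|z|\le R$, if $\delta_0$ is small enough, the boundary contains a graph $x_n=\varphi(z)$ with
$$\varphi(0)=0,\qquad\nabla\varphi(0)=0,\qquad B^{-1}I\le D^2\varphi\le BI,$$
where $B\ge1$ depends only on $\Omega$.

Fix a smooth closed curve $z_0(t)$ in $\mathbb R^{n-1}$ through $0$ and all the points $\pm2\sqrt B\,e_k$, and let $R=\max|z_0|+1$. At the points $\pm2\sqrt B\,e_k$ we have $2\le\varphi\le2B^2$. The convex hull of the lifted curve therefore contains the origin and all the points $(\pm2B^{-3/2}e_k,2)$. Hence it contains a ball of fixed radius about $(0,1)$.

Lift the curves $z_0(t)+\omega_1\cos2\pi t+\omega_2\sin2\pi t$ to the graph, with $\omega$ uniform in a small fixed ball of $\mathbb R^{2n-2}$. This is an $L$-sweep around $(0,1)$, where $L$ depends only on $n$ and $B$.

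Finally, put $u=\varphi(z)-x_n$ and $f=e^u-1$ on $Q=\{|z|\le R,\ |x_n|\le BR^2\}$. The Hessian of $f$ is $e^u(D^2u+\nabla u\nabla u^T)$. It is bounded above and below by positive multiples of $I$ that depend only on $n$ and $B$. So lemma 6 applies with a uniform constant.

For an ellipsoid with $n\ge4$, restrict $g$ to a four-dimensional affine subspace through $x_0$. The section is an affine image of the unit ball of $\mathbb R^4$, so the constant of that ball suffices. For $n=3$, use affine invariance directly. ∎

**Corollary 1 (Boundary representation).** *Let $\Omega$ be as in theorem 4, with $n\ge4$. For any $m$ knots and any $x_0\in\Omega$ there is a signed measure $\kappa$ on $\partial\Omega$, with $\|\kappa\|\le Cm^2\log m$, such that $g(x_0)=\int_{\partial\Omega}g\,d\kappa$ for every network with these knots.*

*Proof.* Push the measure of theorem 1(a) forward along the loop found in the proof of theorem 4. ∎

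### 5.3 Determination of the Hidden Layer

Individual weights cannot depend stably on function values, because two nearly equal units can cancel. The signed distribution of the weights does, in a norm of Kantorovich–Rubinstein type.

**Theorem 5 (Stability of the hidden layer).** *Let $M$ and $K$ be as in theorem 2 or 3, or let $M=\partial\Omega$ be as in theorem 4 with $K\subset\Omega$ compact. Let $B_m$ be the upper bound in the respective theorem. Then every $g\in\mathcal N_m$ and every $F$ as in theorem 1(b) satisfy*
$$\Big|\sum_i\lambda_iF(\ell_i)\Big|\le CB_m\sup_M|g|,$$
*where $C$ depends only on $M$ and $K$.*

*Proof.* Each of the three proofs gives a transverse $L$-loop in $M$ around $K$ of cost at most $CB_m$. For theorem 4, use the first case with the given $K$. Now apply theorem 1(b). ∎

**Example.** Let $n\ge4$, and let two networks of width $m$ differ by at most $\varepsilon$ on $\partial\Omega$. Let $\lambda\sigma(\ell_0)$ be a unit of the first. Suppose that every $\ell$ within distance $r$ of $\pm\ell_0$ has a knot meeting $K$, and that no other unit of either network is that close. Apply theorem 5 to the difference, with $F(\ell)=\sigma(r-\min_\pm\|\ell\pm\ell_0\|)$. This gives
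$$r|\lambda|\le C\varepsilon\,m^2\log m.$$
So a student network that matches a teacher closely enough on the boundary must place a unit near each isolated unit of the teacher.

## 6 Highlights for Black Box

The results have the following meaning for a trained network. They hold regardless of the training algorithm.

I. **Region of determination.** Values on a connected nondegenerate manifold fix the network throughout the interior of its convex hull. They fix no value outside the closed convex hull.

II. **Role of the width.** On the domains of theorem 4 with $n\ge4$, a boundary error can be amplified by a factor of order $m^2$, and by no more than a factor of order $m^2\log m$. In particular, a network with maximum 1 in the domain misses a zero boundary condition by at least $c/(m^2\log m)$.

III. **Role of the weights.** Large weights and nearly coincident units cause no additional instability. The cost of a loop depends only on its speed across the knots and its distance from their intersections.

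IV. **Role of curvature.** A facet of a polytope can contain an open piece of a flat, and in the plane a flat is a single point that can block the boundary curve. A positively curved boundary in dimension $n\ge3$ leaves room for a loop to avoid every flat.

## 7 Discussion

Huang's comparison with Cauchy's formula holds in a precise sense for positively curved convex boundaries in dimension at least three. An arbitrary two-layer ReLU network is an integral of its boundary values, against a kernel of polynomial size that depends only on its knots. For $n\ge4$ the exponent of that polynomial is exactly 2.

The results have two limitations. The upper and lower bounds differ by a logarithm for $n\ge4$ and by a power for $n=3$. Also, the data are measured in the uniform norm, so no guarantee for noisy random samples is claimed. These limitations lead to two problems.

**Problem 1.** Is $\Lambda_m(\Omega)\le Cm^2$ for every domain of theorem 4, including $n=3$? The loss for $n=3$ in lemma 6 comes from pairs of knots whose traces on the boundary are nearly tangent.

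**Problem 2.** Do the manifolds of theorem 3 satisfy $\|g\|_{L^2(K)}\le Cm^p\|g\|_{L^2(M)}$ for some $p$? Our kernel has point masses at the crossings, so a smoother kernel would be needed.
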